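# A path-following algorithm for monotone LCP whose bit complexity is nearly linear in L

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ be any constant larger than the exponent of matrix multiplication. We give a deterministic algorithm that solves a monotone linear complementarity problem with $n$ variables and integer data of total length $L$, or shows that it has no solution, in $O(n^\tau L\log^2L)$ bit operations on a random access machine. The solution is exact and no starting point is required. Earlier path-following bounds, including the recent matrix multiplication time bounds for linear programming, are at least quadratic in $L$ when bit operations are counted. The algorithm combines a centering step based on Chen–Harker–Kanzow smoothing with a recursion on the precision. The recursion is possible because $m$ consecutive reductions of the gap can be carried out from $O(m\log(n+1))$ bits of each entry of a rescaled problem.

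**Key words.** linear complementarity – bit complexity – path following – smoothing – matrix multiplication time

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$, and let $q\in\mathbb R^n$. We study the *monotone linear complementarity problem*

**LCP:** Find $(x,y)$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

We show that, for integer data of binary length $L$, this problem can be solved exactly in
$$O(n^\tau L\log^2L) \tag{2}$$
bit operations. Throughout, $\tau$ is a fixed number larger than the exponent $\omega$ of matrix multiplication; one may take $\tau=2.372$ [1]. In other words, the whole computation meets the usual cost bound for $O(\log L)$ Newton steps in $L$-bit arithmetic.

The smoothing methods of Chen and Harker [4] and Kanzow [13] describe the central path by means of functions such as
$$\upsilon_\mu(a,b)=\frac{a+b}2-\sqrt{\frac{(a-b)^2}4+\mu},$$
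whose zeros are the positive pairs with $ab=\mu$. Xu and Burke [21] obtained the first polynomial bound for a method of this type. Their algorithm takes $O(\sqrt nL)$ iterations from a feasible point near the path and $O(nL)$ iterations from a standard infeasible point. Each iteration solves a new Newton system. Dai, Diao, Liu and Zhang [7] have since proved a polynomial iteration bound for a smoothing Newton method in symmetric cone programming.

Another line of work reduces the total number of arithmetic operations. Kojima, Mizuno and Yoshise [15] obtained $O(n^3L)$ for LCP. For linear programming, Cohen, Lee and Song [5] and van den Brand [2] reached the current matrix multiplication time. The strongest result of this kind known to us, and the closest to ours, is due to Jiang, Kyng and Zöcklein [12]. Their randomized method uses the same smoothing function and needs $n^{\omega+o(1)}$ expected operations per digit of accuracy, whatever the value of $\omega$.

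These counts treat an arithmetic operation as a unit. An exact solution needs on the order of $L$ digits of accuracy, and the finite precision analyses of path following use words of order $L$ bits as well [9, 20]. In particular, the bit complexity bound of Ghadiri, Peng and Vempala [9] for linear programming contains a product of two logarithms, one for the number of phases and one for the word length. If each operation is charged $L$ bits, and $n^{o(1)}$ and logarithmic factors are omitted, the comparison is as follows.

| Method | Problem | Bit operations |
|---|---|---|
| Xu–Burke [21], infeasible start | LCP | $n^{\omega+1}L^2$ |
| Xu–Burke [21], feasible start | LCP | $n^{\omega+1/2}L^2$ |
| Jiang–Kyng–Zöcklein [12], randomized | linear programming | $n^\omega L^2$ |
| Theorem 4 below, deterministic | LCP | $n^\omega L$ |

The contribution of this paper is the removal of the second factor $L$. As far as we know, (2) is new even for linear programming. A strongly polynomial algorithm for linear programming has recently been announced [22], but its operation count has a far larger exponent in the dimension.

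Our method borrows two ideas. From [12] we take the use of mirror descent and an $\ell_1$ bound to make a long step with a single inverse matrix. We need a deterministic version for LCP that tolerates short words, and we prove it in full. From the fast gcd algorithms of Lehmer [16] and Schönhage [19] we take the plan of computing the first half of a process recursively from the leading half of the digits.

Section 2 introduces the rescaled problems and bounds the precision lost in passing from one to another. Section 3 presents the algorithm, and Section 4 derives the bounds for approximate and exact solutions. Section 5 contains further remarks on related work.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. An *$\ell$-bit number* is an integer multiple of $2^{-\ell}$ of absolute value at most $2^\ell$. A *scaling* is a diagonal matrix whose diagonal entries are integer powers of 2. Bit operations are counted on a random access machine. Constants in $O(\cdot)$ depend only on $\tau$. Since $\tau>\omega$ is arbitrary, powers of $\log(n+1)$ can be absorbed into $n^\tau$, and we do so without comment.

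Finally, let $p$ be the least positive even integer with $2^p\ge1280pn$, and put $\Gamma=2^p$. Then $p\ge16$, $p=O(\log(n+1))$, and
$$1280pn\le\Gamma<5120pn. \tag{3}$$

## 2. The rescaled equations

For a scaling $D$ and an integer $k$, define
$$\mathcal A(D,k)=\{(2^kD^{-1}x,\;2^kDy):\ y=Mx+q\}.$$
We call this affine set *centered* if it contains a point $(\xi^0,\zeta^0)$ with
$$\xi^0\ge e,\qquad \zeta^0\ge e,\qquad (\xi^0)^T\zeta^0\le64n. \tag{4}$$
In the original variables, such a point is strictly feasible, has all products $x_iy_i\ge4^{-k}$, and has gap at most $64n\,4^{-k}$. To follow the central path is therefore to find centered sets for increasing $k$. The algorithm will not need to store the point in (4).

**Lemma 1.** *Let $\mathcal A=\mathcal A(D,k)$, and put*
$$G=(I+DMD)^{-1},\qquad C=2G-I,\qquad c=-2^{k+1}GDq. \tag{5}$$

*(a) We have $\|G\|\le1$, $\|C\|\le1$, and*
$$\mathcal A=\{(\xi,\zeta):\ \xi-\zeta=C(\xi+\zeta)+c\}.$$
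*Any two points of $\mathcal A$ satisfy $(\xi-\xi')^T(\zeta-\zeta')\ge0$, and $\xi^T\zeta$ is a convex function on $\mathcal A$.*

*(b) If $\mathcal A$ is centered, then $\|c\|\le192n$.*

*(c) Let $E$ be a scaling with diagonal entries in $[\Theta^{-1},\Theta]$, and let $m$ be an integer. Put $P=(E+E^{-1})/2$, $Q=(E-E^{-1})/2$ and $W=P-CQ$. Then $\|W^{-1}\|\le2\Theta$, and the pair (5) belonging to $\mathcal A(DE,k+m)$ is*
$$C'=W^{-1}(CP-Q),\qquad c'=2^mW^{-1}c. \tag{6}$$

*Remark 1.* We call $(C,c)$ the *data* of $\mathcal A$. The matrix $C$ is the Cayley transform of $DMD$. Since $I+DMD=D(M+D^{-2})D$, forming it amounts to inverting a Newton matrix of the kind used in [21]. The data of a centered set have size $O(n)$, however badly $M$ and $D$ are conditioned.

*Proof.* (a) The set $\mathcal A$ is given by $\zeta=DMD\xi+2^kDq$. With $s=\xi+\zeta$, this reads $\xi=G(s-2^kDq)$, or $\xi-\zeta=Cs+c$. The matrix $DMD$ is positive semidefinite. This gives $\|G\|\le1$, the inequality for two points, and the convexity. If the sums $\xi+\zeta$ of two points differ by $v$, then
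$$4(\xi-\xi')^T(\zeta-\zeta')=\|v\|^2-\|Cv\|^2.$$
Every $v$ occurs, so $\|C\|\le1$.

(b) By (4), $\max\{\xi_i^0,\zeta_i^0\}\le\xi_i^0\zeta_i^0$. Hence $\|\xi^0-\zeta^0\|_1\le64n$ and $\|\xi^0+\zeta^0\|_1\le128n$, and the bound follows from (a).

(c) We have $P^2-Q^2=I$ and $\|P\|,\|Q\|\le\Theta$. For $v\ne0$ it follows that
$$\|Wv\|\ge\|Pv\|-\|Qv\|=\frac{\|v\|^2}{\|Pv\|+\|Qv\|}\ge\frac{\|v\|}{2\Theta}.$$
The points of $\mathcal A(DE,k+m)$ are $(\xi',\zeta')=(2^mE^{-1}\xi,2^mE\zeta)$ with $(\xi,\zeta)\in\mathcal A$. Put $s'=\xi'+\zeta'$ and $w'=\xi'-\zeta'$. Then
$$2^m(\xi+\zeta)=Ps'+Qw',\qquad 2^m(\xi-\zeta)=Qs'+Pw'.$$
Substitution in (a) gives $Ww'=(CP-Q)s'+2^mc$. □

We need the following facts about arithmetic. Part (b) is the logarithmic stability of block inversion, due to Demmel, Dumitriu and Holtz [8]. We include the argument because the linear dependence on $\ell$ is essential.

**Lemma 2.** *Let $\ell\ge2$. Each of the following tasks takes $O(n^\tau\ell\log\ell)$ bit operations.*

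*(a) Multiply exactly two $n\times n$ matrices of $\ell$-bit numbers.*

*(b) Given a matrix $W$ of $\ell$-bit numbers with $\|W^{-1}\|\le2^\ell$, compute $W^{-1}$ with error at most $2^{-\ell}$.*

*Proof.* (a) Apply recursively a fixed bilinear algorithm with rational coefficients and exponent below $\tau$ [3, Chapter 15], after clearing its denominators. The words grow by $O(\log(n+1))$ bits. Two $\ell$-bit integers can be multiplied in $O(\ell\log\ell)$ bit operations [11].

(b) Since $W^{-1}=(W^TW)^{-1}W^T$, it suffices to invert a symmetric matrix $A$ with spectrum in $[\kappa^{-1},\kappa]$ to error $\epsilon\le1$, where $\kappa\ge2$ and $\log(\kappa/\epsilon)=O(\ell+p)$. Pad $A$ with an identity block so that its order is a power of 2. Order one is a division. Otherwise split $A$ into four equal blocks, and let $S=A_{22}-A_{12}^TA_{11}^{-1}A_{12}$. Both $A_{11}$ and $S$ have spectrum in $[\kappa^{-1},\kappa]$, and
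$$A^{-1}=\begin{bmatrix}A_{11}^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-A_{11}^{-1}A_{12}\\I\end{bmatrix}S^{-1}\begin{bmatrix}-A_{12}^TA_{11}^{-1}&I\end{bmatrix}.$$

Put $\epsilon'=\epsilon\kappa^{-K}$, where $K$ is a large absolute constant. Invert $A_{11}$ recursively to error $\epsilon'$, and use the result to form a rounded symmetric matrix $\tilde S$ with $\|\tilde S-S\|\le2\kappa^2\epsilon'$. The spectrum of $\tilde S$ lies in $[(2\kappa)^{-1},2\kappa]$. Inverting it recursively to error $\epsilon'$ gives $S^{-1}$ to error $5\kappa^4\epsilon'$. The displayed formula then gives $A^{-1}$ to error $\kappa^{O(1)}\epsilon'$, with an exponent independent of $K$. For large $K$, this error plus a final rounding error is at most $\epsilon$.

At depth $j=O(p)$, the spectral parameter is at most $2^j\kappa$ and the tolerance is at least $\epsilon(2^j\kappa)^{-Kj}$. All results may therefore be rounded to $O(p(\ell+p))$ bits. Each node uses a bounded number of matrix products, so (a) gives the stated cost. □

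For an integer $m\ge1$, an *$m$-approximation* of $\mathcal A$ is a pair $(\tilde C,\tilde c)$ whose entries are integer multiples of $\Gamma^{-5m}$ and which satisfies
$$\|\tilde C-C\|\le\Gamma^{-4m},\qquad\|\tilde c-c\|\le\Gamma^{-4m}.$$
If $\mathcal A$ is centered, these entries are $O(pm)$-bit numbers. The next lemma says that advancing $k$ by $m$ uses up only $O(pm)$ bits.

**Lemma 3.** *Let $E$ be a scaling with diagonal entries in $[\Gamma^{-m},\Gamma^m]$. Suppose that $\mathcal A(D,k)$ and $\mathcal A(DE,k+m)$ are centered, and let a $2m$-approximation of $\mathcal A(D,k)$ be given.*

*(a) Rounding its entries to multiples of $\Gamma^{-5m}$ gives an $m$-approximation of $\mathcal A(D,k)$.*

*(b) From it and $E$ alone, an $m$-approximation of $\mathcal A(DE,k+m)$ can be computed in $O(n^\tau m\log(m+1))$ bit operations.*

*Proof.* Put $\Theta=\Gamma^m$. The given pair $(\tilde C,\tilde c)$ has errors at most $\Theta^{-8}$. Rounding to multiples of $\Theta^{-5}$ adds at most $n\Theta^{-5}\le\Theta^{-4}/4$. This proves (a).

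For (b), put $\tilde W=P-\tilde CQ$. Then $\|\tilde W-W\|\le\Theta^{-7}$, so $\|\tilde W^{-1}\|\le4\Theta$ by Lemma 1(c). Let $(\tilde C',\tilde c')$ be the exact result of using $(\tilde C,\tilde c)$ in (6). Subtraction gives
$$\tilde W(\tilde C'-C')=(\tilde C-C)(P+QC'),$$
$$\tilde W(\tilde c'-c')=2^m(\tilde c-c)+(\tilde C-C)Qc'.$$
By Lemma 1, $\|C'\|\le1$ and $\|c'\|\le192n\le\Theta$. Also $2^m\le\Theta$. Both right-hand sides thus have norm at most $2\Theta^{-6}$, and both errors are at most $8\Theta^{-5}\le\Theta^{-4}/4$. Lemma 2, with $\ell=O(pm)$, computes $(\tilde C',\tilde c')$ to within $\Theta^{-4}/4$. A final rounding adds at most $\Theta^{-4}/4$. □

## 3. The algorithm

We first describe a step that advances $k$ by one. It uses the function
$$\phi(z)=\tfrac12\bigl(z+\sqrt{z^2+4}\bigr).$$
The pair $(\phi(z),\phi(-z))$ is the zero of $\upsilon_1$ whose components differ by $z$.

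**Algorithm 1.** The input is a 1-approximation $(\tilde C,\tilde c)$ of a centered set. Let $h$ be the power of 2 with $1/(8p\Gamma)<h\le1/(4p\Gamma)$. Put $N=32/h$ and $u^0=0$. For $t=0,\dots,N-1$, do the following.

1. Put $z_i^t=(u_i^t)^{p-1}$ for all $i$. The index $i$ is *renewed* if $t=0$ or
$$(z_i^t-w_i^{t-1})^2>1+n|z_i^t|/\Gamma. \tag{7}$$
If $i$ is renewed, let $\alpha_i^t$ and $\beta_i^t$ be $\phi(z_i^t)$ and $\phi(-z_i^t)$, rounded up to multiples of $1/\Gamma$. Otherwise keep their previous values.

2. Compute exactly
$$w^t=\alpha^t-\beta^t,\qquad s^t=\alpha^t+\beta^t+\tfrac14e,$$
$$r^t=\tfrac12(\tilde Cs^t+\tilde c-w^t),\qquad u^{t+1}=u^t+hr^t.$$

Let a bar denote the average over $t=0,\dots,N-1$. Return $\bar s$ and the scaling $E$ with $E_{ii}\le\bar\alpha_i<2E_{ii}$.

*Remark 2.* The vector $r^t$ is the residual of the smoothed equations, and the iteration is mirror descent [17] with a $p$-norm potential. Only renewed indices change $s^t$, so $\tilde Cs^t$ is maintained with one column of $\tilde C$ per renewal. This is in the spirit of Karmarkar's partial updating [14].

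*Remark 3.* The conclusions of the next theorem concern the exact set $\mathcal A(D,k)$, although the algorithm sees only an approximation. For this reason rounding errors do not accumulate along the path.

**Theorem 1.** *Apply Algorithm 1 to a 1-approximation of a centered set $\mathcal A=\mathcal A(D,k)$. Let $(\bar\xi,\bar\zeta)$ be the point of $\mathcal A$ with $\bar\xi+\bar\zeta=\bar s$. Then*
$$\bar\xi,\bar\zeta\ge e/\Gamma,\qquad \bar\xi^T\bar\zeta\le15n.$$
*The diagonal entries of $E$ lie in $[\Gamma^{-1},\Gamma]$, and $\mathcal A(DE,k+1)$ is centered. The cost is $n^2p^{O(1)}$ bit operations.*

*Proof.* We begin with a comparison point. Let $(\xi^0,\zeta^0)$ satisfy (4). A feasible monotone LCP is solvable [6, Theorem 3.1.2], so $\mathcal A$ contains a nonnegative point $(\xi^*,\zeta^*)$ with $(\xi^*)^T\zeta^*=0$. By Lemma 1(a), every nonnegative $(\xi,\zeta)\in\mathcal A$ satisfies
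$$e^T(\xi+\zeta)\le\xi^T\zeta^0+\zeta^T\xi^0\le\xi^T\zeta+64n. \tag{8}$$
Put $(\hat\xi,\hat\zeta)=\frac18(\xi^0,\zeta^0)+\frac78(\xi^*,\zeta^*)$ and $\hat w=\hat\xi-\hat\zeta$. We use convexity of the gap, the bound $\|\xi^0-\zeta^0\|_1\le64n$, and (8) at $(\xi^*,\zeta^*)$ to obtain
$$\hat\xi,\hat\zeta\ge\tfrac18e,\qquad\hat\xi^T\hat\zeta\le8n,\qquad\|\hat w\|_1\le64n. \tag{9}$$

*The iterates stay bounded.* We prove by induction that
$$\sum_i(u_i^t)^p\le\Gamma/2\qquad(0\le t\le N). \tag{10}$$
This holds at $t=0$. Suppose it holds up to some $t<N$. The estimates below then apply at every step up to $t$, and we omit the step index.

By (10), $\|u\|_\infty\le2$, $\|z\|_\infty\le\Gamma/2$ and $\|z\|_1\le n+\Gamma/2\le\Gamma$. Since $\phi(z_i)\phi(-z_i)=1$ and $\phi(z_i)+\phi(-z_i)\le|z_i|+2$, the rounded values satisfy
$$1\le\alpha_i\beta_i\le2,\qquad \Gamma^{-1}\le\alpha_i,\beta_i\le\Gamma. \tag{11}$$
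A renewed index has $|z_i-w_i|\le1/\Gamma$, and every other index fails the test (7). Hence
$$\|z-w\|^2\le n+n\|z\|_1/\Gamma\le2n. \tag{12}$$
It follows that $\|w\|_1\le\Gamma/2+3n$. By (11), $s_i\le|w_i|+4$, so $\|s\|_1\le\Gamma/2+7n$.

Let $g=\frac12(Cs+c-w)$ be the exact residual. Lemma 1 gives $\|g\|\le\Gamma/2+101n$. Consequently
$$\|r-g\|\le\Gamma^{-3},\qquad \|w\|,\|g\|,\|r\|,\|\hat w\|\le\Gamma. \tag{13}$$
Put $a=\alpha+e/8$ and $b=\beta+e/8$. The point of $\mathcal A$ with sum $s$ is $(\xi,\zeta)=(a+g,\,b-g)$. Define $H=w^Tr+\|r\|^2$. By (11) and (13),
$$\xi^T\zeta=a^Tb-w^Tg-\|g\|^2\le2n+\tfrac18e^Ts-H+\tfrac12. \tag{14}$$
On the other hand, Lemma 1(a), (9) and (13) give
$$\xi^T\zeta+8n\ge\xi^T\hat\zeta+\zeta^T\hat\xi=a^T\hat\zeta+b^T\hat\xi-\hat w^Tg\ge\tfrac18e^Ts-\hat w^Tr-\tfrac12.$$
Together these imply
$$H\le\hat w^Tr+11n. \tag{15}$$

Now let $\Psi(u)=\frac1p\sum_iu_i^p$, so that $\nabla\Psi(u)=z$. We have $h\|r\|_\infty\le1/(4p)$. On the segment from $u$ to $u+hr$, the $i$th diagonal entry of the Hessian of $\Psi$ is therefore at most
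$$p(1+1/p)^p\max\{1,u_i^p\}\le\tfrac32p\Gamma\le\frac1{2h}.$$
Thus $\Psi(u+hr)\le\Psi(u)+hz^Tr+\frac h4\|r\|^2$. By (12), $z^Tr\le w^Tr+2n+\frac14\|r\|^2$. Summing over the steps $j=0,\dots,t$ yields
$$\Psi(u^{t+1})+\frac h2\sum_{j\le t}\|r^j\|^2\le h\sum_{j\le t}(H^j+2n). \tag{16}$$
Since $\|u^{t+1}\|_\infty\le3$, (9) and (15) bound the right-hand side by
$$\hat w^Tu^{t+1}+13nhN\le192n+416n=608n. \tag{17}$$
By (3), $608pn\le\Gamma/2$. This completes the induction.

*The output.* The point $(\bar\xi,\bar\zeta)$ is the average of the points $(\xi,\zeta)$ above. Since $\bar r=u^N/32$, we have $\|\bar g\|_\infty\le\frac1{16}+\Gamma^{-3}<\frac18$. Hence
$$\bar\xi\ge\bar\alpha\ge e/\Gamma,\qquad\bar\zeta\ge\bar\beta\ge e/\Gamma.$$
The left-hand side of (16) is nonnegative, so $\bar H\ge-2n$. Convexity, (14) and (8) now give
$$\bar\xi^T\bar\zeta\le5n+\tfrac18e^T\bar s\le13n+\tfrac18\bar\xi^T\bar\zeta.$$
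Thus $\bar\xi^T\bar\zeta\le15n$.

By (11) and the Cauchy–Schwarz inequality, $\bar\alpha_i\bar\beta_i\ge1$. Also $\Gamma^{-1}\le E_{ii}\le\Gamma$. The point $(2E^{-1}\bar\xi,\,2E\bar\zeta)$ belongs to $\mathcal A(DE,k+1)$ and has gap at most $60n$. Its components satisfy $2\bar\xi_i/E_{ii}\ge2$ and $2E_{ii}\bar\zeta_i\ge\bar\alpha_i\bar\beta_i\ge1$. So this set is centered.

*The cost.* Put $v_i^t=\operatorname{sgn}(u_i^t)|u_i^t|^{(p-1)/2}$, so that $z_i^t=v_i^t|v_i^t|$. Let $j<t$ be consecutive renewals of $i$, and put $\theta=|v_i^t-v_i^j|$. Then
$$|z_i^t-z_i^j|\le\theta\bigl(2|z_i^t|^{1/2}+\theta\bigr),\qquad |z_i^j-w_i^{t-1}|\le1/\Gamma.$$
Therefore
$$(z_i^t-w_i^{t-1})^2\le16\theta^2|z_i^t|+4\theta^4+2\Gamma^{-2}.$$
If $\theta^2\le n/(16\Gamma)$, this contradicts (7). Hence $\theta=\Omega(p^{-1/2})$ by (3).

The mean value theorem gives
$$|v_i^{t+1}-v_i^t|\le\frac{ph}2|r_i^t|\max\{|u_i^t|,|u_i^{t+1}|\}^{(p-3)/2}\le\frac{ph}4\Bigl((r_i^t)^2+1+(u_i^t)^p+(u_i^{t+1})^p\Bigr).$$
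By (10), (16) and (17), the sum over all $i$ and $t$ is $O(p^2n)$. There are consequently $O(p^{5/2}n)$ renewals.

There are $N=O(p^2n)$ steps. Each step and each renewal uses $O(n)$ operations on scalars. The entries of $u^t,r^t,s^t,w^t$ have $O(p)$ bits, and those of $z^t$ have $O(p^2)$ bits. The rounded values of $\phi$ are found by bisection. Each scalar operation thus costs $p^{O(1)}$ bit operations. □

If we recomputed the data from $(M,q)$ after each call of Algorithm 1, we would use long words every time. The following recursion avoids this.

**Algorithm 2.** The input is a power of two $m\ge1$ and an $m$-approximation of a centered set $\mathcal A(D,k)$. If $m=1$, return the scaling produced by Algorithm 1. Otherwise do the following.

1. Round the input to an $(m/2)$-approximation of $\mathcal A(D,k)$. Apply Algorithm 2 to it, obtaining $E_1$.
2. From the unrounded input and $E_1$, compute an $(m/2)$-approximation of $\mathcal A(DE_1,k+m/2)$ by Lemma 3(b).
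3. Apply Algorithm 2 to this approximation, obtaining $E_2$. Return $E=E_1E_2$.

*Remark 4.* The algorithm never reads $M$, $q$, $D$ or $k$. It performs $m-1$ matrix inversions. For $1\le j\le\log_2m$, exactly $m/2^j$ of them act on matrices of $O(2^jp)$-bit numbers.

**Theorem 2.** *Algorithm 2 returns a scaling $E$ with diagonal entries in $[\Gamma^{-m},\Gamma^m]$ such that $\mathcal A(DE,k+m)$ is centered. It uses $O(n^\tau m\log^2(m+1))$ bit operations.*

*Proof.* For $m=1$ this is Theorem 1. Let $m>1$ and argue by induction. The rounding estimate in Lemma 3(a) shows that the first recursive call has valid input. Hence $\mathcal A(DE_1,k+m/2)$ is centered, and the diagonal entries of $E_1$ lie in $[\Gamma^{-m/2},\Gamma^{m/2}]$. By Lemma 3(b), the second call also has valid input. Its conclusion gives the assertion about $E_1E_2$.

The cost satisfies
$$T(m)\le2T(m/2)+O(n^\tau m\log(m+1)),\qquad T(1)=O(n^\tau).$$
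Summing over the $1+\log_2m$ levels proves the bound. □

## 4. The complexity bounds

We first treat approximate solutions. As in [21], there is one statement for a feasible start and one that assumes a bound on some solution. The word length and the number of requested digits enter through their sum.

**Theorem 3.** *Let $M$ be positive semidefinite, and let the entries of $M$ and $q$ be $B$-bit numbers, $B\ge1$. Let $\epsilon<1$ be a power of 2, and put $\ell=B+\log_2(1/\epsilon)$. Each of the following can be done deterministically in $O(n^\tau\ell\log^2\ell)$ bit operations.*

*(a) Given a vector $x^0>0$ of $B$-bit numbers such that $y^0=Mx^0+q>0$ and*
$$(x^0)^Ty^0\le8n\min_ix_i^0y_i^0, \tag{18}$$
*compute $(x,y)>0$ with $y=Mx+q$ and $x^Ty\le\epsilon$.*

*(b) Assuming that LCP has a solution with $\|x^*\|_1\le2^B$, compute $(x,y)>0$ and $0<t\le\epsilon$ with $y=Mx+q+te$ and $x^Ty\le\epsilon$.*

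*Remark 5.* Condition (18) holds throughout the neighborhood used in [21], where the products $x_iy_i$ differ by a factor less than 2.

*Proof.* (a) Put $\mu=\min_ix_i^0y_i^0$, and choose the integer $k_0$ with $2\le4^{k_0}\mu<8$. Let $D_0$ be the scaling with $(D_0)_{ii}\le2^{k_0}x_i^0<2(D_0)_{ii}$. The point $(2^{k_0}D_0^{-1}x^0,\,2^{k_0}D_0y^0)$ satisfies (4), so $\mathcal A(D_0,k_0)$ is centered. The numbers $|k_0|$ and $|\log_2(D_0)_{ii}|$ are $O(B+p)$.

Let $m\ge1$ be the least power of 2 with $60n\,4^{-k_0-m}\le\epsilon$. Then $m=O(\ell+p)$. Put $\ell'=p(\ell+p)$. Since $\|G\|\le1$, formula (5) and Lemma 2, with word length $O(\ell')$, give an $m$-approximation of $\mathcal A(D_0,k_0)$. Apply Algorithm 2, and put $D=D_0E$ and $k=k_0+m$.

Next compute a 1-approximation of $\mathcal A(D,k)$ from (5), again with word length $O(\ell')$, and apply Algorithm 1. Let $G$ now refer to $\mathcal A(D,k)$. By Theorem 1, the point
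$$\bar x=2^{-k}DG(\bar s-2^kDq),\qquad\bar y=M\bar x+q$$
is positive and has gap at most $15n\,4^{-k}\le\epsilon/4$. All its components are at least $2^{-O(\ell')}$. Use Lemma 2 to compute an approximation $x$ of $\bar x$, and set $y=Mx+q$ exactly. A word length $O(\ell')$ suffices to put every component of $(x,y)$ within a factor 2 of the corresponding component of $(\bar x,\bar y)$. Then $(x,y)>0$ and $x^Ty\le\epsilon$. Theorem 2 and Lemma 2 give the cost.

(b) We use the artificial problem of [15]. Put $\rho=2^B$ and
$$M'=\begin{bmatrix}M&e\\-e^T&0\end{bmatrix},\qquad q'=\begin{bmatrix}q\\(n+1)\rho\end{bmatrix}.$$
The matrix $M'$ is positive semidefinite. Start from $(\rho e,t_0)$, where $t_0=2\|\rho Me+q\|_\infty+1$. The first $n$ slacks lie in $[t_0/2,3t_0/2]$, and the last equals $\rho$. Thus (18) holds, and all data are $O(B+p)$-bit numbers.

Part (a) produces a strictly feasible vector $(x,t)$ with gap at most $\epsilon$. Its first $n$ slacks form the vector $y=Mx+q+te$. The vector $(x^*,0)$ solves the artificial problem, and its last slack is at least $n\rho\ge1$. Monotonicity bounds $t$ times this slack by the gap at $(x,t)$. Hence $t\le\epsilon$. □

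We now prove the main result. Instead of pivoting to a vertex, we regularize the problem and round by continued fractions. Both devices are classical, and together they handle degenerate problems within the same time bound.

**Theorem 4.** *Let $M$ and $q$ be integral, with $M$ positive semidefinite. Let $\Delta\ge1$ be a given bound on the absolute values of the minors of $[M\ \ q]$, and put $\Lambda=n+\lceil\log_2\Delta\rceil+1$. A deterministic algorithm finds an exact solution of LCP, or correctly reports that none exists, in*
$$O(n^\tau\Lambda\log^2\Lambda)$$
*bit operations. In particular, $O(n^\tau L\log^2L)$ bit operations suffice.*

*Proof.* Put $\Omega=2^\Lambda$ and $\delta_0=\Omega^{-4}/64$. For $\delta>0$, the problem with the positive definite matrix $M+\delta I$ has a unique solution $(x(\delta),y(\delta))$ [6, Theorem 3.1.6]. From $\delta\|x(\delta)\|^2\le-q^Tx(\delta)$ we get $\|x(\delta)\|_1\le n\Delta/\delta$.

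Apply Theorem 3(b) to $(M+\delta_0I,q)$, with $B=5\Lambda+6$ and $\epsilon=2^{-13\Lambda-19}$. Its output satisfies
$$\delta_0\|x-x(\delta_0)\|^2\le(x-x(\delta_0))^T(y-y(\delta_0)-te)\le\epsilon+2^B\epsilon.$$
Therefore
$$\|x-x(\delta_0)\|\le\Omega^{-2}/8. \tag{19}$$

Let $J=\{i:x_i(\delta_0)>0\}$. For each $\delta>0$, consider the solution of $y=(M+\delta I)x+q$ with $y_i=0$ for $i\in J$ and $x_i=0$ for $i\notin J$. By Cramer's rule, its remaining components have the form $f_i(\delta)/f_0(\delta)$. Here $f_0(\delta)=\det(M_{JJ}+\delta I)>0$, and each $f_i$ is, up to sign, a minor of $[M+\delta I\ \ q]$. Expansion by columns shows that these polynomials have integer coefficients of absolute value at most $2^n\Delta\le\Omega$.

Suppose such a polynomial $f$ has no terms of degree below $j$, and let $\gamma$ be its coefficient of degree $j$. Then
$$|\delta^{-j}f(\delta)-\gamma|\le2\Omega\delta\le\tfrac12\qquad(0<\delta\le\delta_0). \tag{20}$$
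In particular, each $f_i$ has constant sign on $(0,\delta_0]$. The point just described is nonnegative at $\delta_0$, so it equals $(x(\delta),y(\delta))$ on this whole interval.

Assume that LCP has a solution $x^*$. Monotonicity and complementarity give $(x(\delta)-x^*)^Tx(\delta)\le0$, so $\|x(\delta)\|\le\|x^*\|$. Let $\gamma_0\delta^j$ be the lowest term of $f_0$. Boundedness implies that no $f_i$ with $i\in J$ has a term of degree below $j$. Let $\gamma_i$ be its coefficient of degree $j$, and put $\gamma_i=0$ for $i\notin J$.

As $\delta\to0$, the vector $x(\delta)$ tends to the vector $\hat x$ with $\hat x_i=\gamma_i/\gamma_0$. By continuity, $\hat x$ solves LCP. By (20),
$$|x_i(\delta_0)-\hat x_i|\le2(2\Omega\delta_0+2\Omega^2\delta_0)\le\Omega^{-2}/8.$$
With (19), this gives $|x_i-\hat x_i|\le\Omega^{-2}/4$. Distinct fractions with denominators at most $\Omega$ differ by at least $\Omega^{-2}$. By Legendre's criterion, $\hat x_i$ is therefore the last convergent of $x_i$ with denominator at most $\Omega$.

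The algorithm computes these $n$ convergents, each in $O(\Lambda\log^2\Lambda)$ bit operations [11, 19]. It then forms their least common denominator, stopping if this exceeds $\Omega$, and tests (1) exactly. If a solution exists, the test succeeds. Otherwise the algorithm reports that there is none. These steps cost $O(n^2\Lambda\log^2\Lambda)$, and the call to Theorem 3 costs $O(n^\tau\Lambda\log^2\Lambda)$.

Finally, every minor is bounded by the product of the numbers $1+|a|$ over all entries $a$ of $[M\ \ q]$. So we may take $\Delta=2^L$, which gives $\Lambda=O(L)$. □

**Corollary 1.** *Consider the problem of minimizing $\frac12x^TFx+f^Tx$ subject to $Ax\ge b$ and $x\ge0$, where $F$ is symmetric positive semidefinite and the data are integers of total length $L$. Let $n$ be the number of variables plus the number of rows of $A$. In $O(n^\tau L\log^2L)$ bit operations one can find an exact optimal solution or determine that none exists. This includes linear programming.*

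*Proof.* The optimality conditions are (1) with
$$M=\begin{bmatrix}F&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}f\\-b\end{bmatrix}.$$
The bound on minors in the preceding proof gives $\Lambda=O(L)$. □

## 5. Concluding remarks

In the unit cost model, our algorithm does essentially the same amount of work per digit as the method of [12] does for linear programming. The gain comes from Lemma 3 and Algorithm 2, which make the average word length polylogarithmic in $n$ and $L$. The scalings play the part of the quotient matrices in the fast gcd algorithm [19]. They are computed from leading digits and remain valid for the untruncated problem. Novocin, Stehlé and Villard [18] used a recursion of this kind to obtain a quasi-linear dependence on the word length in lattice reduction.

Iterative refinement for linear programming [10] also magnifies a residual problem and passes it to a solver of limited precision. It assumes that the solver succeeds on the problems it receives. Here the rescaling changes the matrix as well as the right-hand side, and Theorem 1 shows that $O(\log(n+1))$ bits of each entry always suffice for the next step.

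We have not optimized the constants or the logarithmic factors, and we make no claim about practical speed. The proof uses monotonicity both in the bound $\|C\|\le1$ and in the averaging step. We do not know whether a comparable result holds for sufficient matrices.
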